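# Hypervolume Subset Selection Beyond Two Dimensions: Approximating the Lost Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting $k$ out of $n$ nondominated points gives up part of their hypervolume. In two dimensions this loss is the length of a path and can be minimized exactly. In higher dimensions, the known approximation guarantees concern only the volume that is kept. We give an approximation scheme for the loss in three dimensions. It selects exactly $k$ points whose loss is at most $1+\varepsilon$ times the minimum. It takes $n^{\mathcal O(b^2\log^2 n/\varepsilon)}$ time if the values of one objective, measured from the reference point, have $b$ significant bits. For arbitrary three-dimensional inputs, the same factor is achieved in $2^{\mathcal O(\log^5(1/\eta)/\varepsilon)}n^{\mathcal O(1)}$ time, with an additional error of $\eta$ times the total hypervolume. Without a bound on the precision or an additional error, approximating the three-dimensional loss within $2^{n^c}$ is NP-hard for every constant $c$. In four dimensions, approximation within $n^c$ is NP-hard even for polynomially bounded integer coordinates.

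## 1 Introduction

The hypervolume indicator rates a set of objective vectors by the volume it dominates above a reference point [19]. When an archive or a population has to be reduced from $n$ points to $k$, the hypervolume subset selection problem (HSSP) asks which points to keep. One may either maximize the volume that is kept or minimize the volume that is lost.

The two objectives have the same optimal solutions, but they behave differently under approximation. If a few points are discarded from a dense front, almost any choice keeps nearly all of the volume. Good and bad choices are then told apart by their losses.

In two dimensions the distinction does not matter, because the HSSP can be solved exactly in $\mathcal O(n(k+\log n))$ time [8, 14]. Kuhn et al. [14] obtain this bound by writing the loss as the length of a path in a digraph with the Monge property. The recent algorithm of Chi and Lian [10] finds such a path in $\mathcal O(n\log n)$ time. Kuhn et al. also show that neither their path formulation nor the integrality of their linear program survives in three dimensions.

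Bringmann, Cabello and Emmerich [5] proved that the three-dimensional HSSP is NP-hard and solved it in $n^{\mathcal O(\sqrt k)}$ time. For every fixed dimension they also gave a $(1-\eta)$-approximation of the kept volume, with running time exponential in a power of $1/\eta$. Other work on geometric coverage [4, 9] likewise approximates what is covered.

Less is known about the loss, whose minimization is called HSSPComplement in the survey [13]. Greedy selection and greedy removal can be arbitrarily bad [6, 13], and approximation is hard when the dimension is part of the input [7]. For a fixed dimension of at least three, we know of no earlier approximation algorithm for the loss and of no result excluding a constant factor.

In this article, we prove the following results. Here $L_k$ is the minimum loss and $S(N)$ is the total hypervolume. The resolution $\Delta$ of one objective (Definition 3) is at most $2^b$ for values with $b$ significant bits, and the other objectives are unrestricted. All algorithms are deterministic and return exactly $k$ points.

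1. In three dimensions, loss at most $(1+\varepsilon)L_k$ is achieved in $n^{\mathcal O(\log^2 n\log^2\Delta/\varepsilon)}$ time (Theorem 16). For fixed $\varepsilon$, this is quasi-polynomial whenever $b$ is polylogarithmic in $n$.
2. For every three-dimensional input, loss at most $(1+\varepsilon)L_k+\eta S(N)$ is achieved in $2^{\mathcal O(\log^5(1/\eta)/\varepsilon)}n^{\mathcal O(1)}$ time (Theorem 17).
3. In three dimensions and for every fixed $0<\delta<1$, the factor $\mathcal O(\Delta^\delta)$ is achieved in polynomial time (Theorem 14). The factor $2^{(\log\Delta)^{1-\delta}}$ is NP-hard to achieve, and so is $2^{n^c}$ when $\Delta$ is unrestricted (Theorem 19).
4. From four dimensions on, every factor $n^c$ is NP-hard to achieve, even with polynomially bounded integer coordinates and a suitable inverse-polynomial $\eta$ (Theorem 21).

Unless NP has quasi-polynomial algorithms, neither error term in the second result can be dropped, and its dimension cannot be raised. For $\eta$ and for the dimension, this follows from the third and fourth results. For $\varepsilon$, it follows from the hard instances of [5], which scale to polynomially bounded integers.

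Our algorithms use randomly shifted scales as in [3], cheap separators with short descriptions as in [1], and dynamic programming over separators and components as in [2]. The new ingredient is a way to cut a three-dimensional solution at a cost proportional to the volume it already loses, without adding any point.

Section 2 fixes the notation. Section 3 decomposes the dominated region, and Section 4 turns the HSSP into a labeling problem on a planar grid. Section 5 contains the approximation algorithms and Section 6 the hardness results. Section 7 concludes.

## 2 Terminology and Basic Results

We write $z\leqq z'$ if $z_i\leqslant z'_i$ for all $i$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\log$ is the binary logarithm. The reference point is translated to the origin. Inputs are rational, and running times omit a factor polynomial in their bit length.

**Definition 1 (Hypervolume Indicator):**
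Let $N\subseteq\mathbb R^q_{>0}$ be a set of $n\geqslant2$ points, no two of which are comparable under $\leqq$. For $P\subseteq N$, let $D(P):=\bigcup_{z\in P}\{x: 0\leqq x\leqq z\}$ and $S(P):=\lambda(D(P))$, where $\lambda$ is the Lebesgue measure.

**Definition 2 (Loss):**
The *loss* of $P\subseteq N$ is $L(P):=S(N)-S(P)$. For $1\leqslant k\leqslant n$, let $L_k:=\min\{L(P):|P|=k\}$.

Adding points never increases the loss, so it suffices to find subsets with at most $k$ points.

**Definition 3 (Resolution):**
For $q=3$, call $z_3$ the *height* of $z$. Let $h_0>\dots>h_{m-1}$ be the distinct heights in $N$, and let $h_m:=0$. The *resolution* is
$$\Delta:=\max\Big\{2,\ \max_{1\leqslant j\leqslant m}\frac{h_{j-1}}{h_{j-1}-h_j}\Big\}.$$

If all heights have $b$ significant binary digits, with arbitrary exponents, then $\Delta\leqslant2^b$. Any of the three objectives may serve as the height.

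**Definition 4 (Tree Decomposition):**
A *tree decomposition* of a graph is a tree of node sets, called *bags*, such that each edge lies in a bag and the bags containing any given node form a nonempty subtree.

We use two standard facts. The bags meeting a connected node set form a subtree. For every node set $C$, there is a bag whose removal leaves at most $|C|/2$ nodes of $C$ in each component.

**Theorem 5 (Planar Grid Theorem [16]):** *A planar graph without an $a\times a$ grid minor has a tree decomposition with bags of size $\mathcal O(a)$.*

In a rooted forest, a *root path* leads from a node to the root of its tree. The next lemma is a known type of statement; compare [11] for one tree and [15] for several.

**Lemma 6 (Root Paths):** *There is a constant $c_0$ with the following property. If a plane triangulation has a spanning forest $F$ of $t$ rooted trees, then it has a tree decomposition in which every bag is a union of at most $c_0\sqrt t$ root paths of $F$.*

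Proof:
Let $H$ be the dual graph without the edges dual to $F$. It is connected because $F$ is acyclic, and by Euler's formula its cycle space has dimension $t-1$. This dimension does not increase under taking minors, and it is $(a-1)^2$ for the $a\times a$ grid. By Theorem 5, $H$ has a tree decomposition with bags of size $\mathcal O(\sqrt t)$.

For a node $v$, let $H_v$ be the set of faces incident with $v$ or with a descendant of $v$. We show by induction that $H_v$ is connected in $H$. The faces around $v$ form a dual cycle, which is interrupted only at edges of $F$. The two faces at the edge to a child $v'$ both lie in the connected set $H_{v'}$. This leaves at most one interruption, at the edge to the parent, and the claim follows.

Replace each face in each bag by the root paths of its three nodes. Then $v$ lies in exactly those bags that met $H_v$, and these form a subtree. Every edge lies on a face and hence in a bag. □

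In Sections 3 to 5 we assume $q=3$.

## 3 Preprocessing: A Grid and Its Contours

Let $x_1<\dots<x_{n_1}$ and $y_1<\dots<y_{n_2}$ be the distinct first and second coordinates in $N$, and let $x_0=y_0=0$. They define rectangles $A_{ab}:=(x_{a-1},x_a]\times(y_{b-1},y_b]$. We represent each rectangle by a block of $K\times K$ nodes, where $K:=m+1$:
$$V:=\{1,\dots,Kn_1\}\times\{1,\dots,Kn_2\},\qquad |V|=\mathcal O(n^4).$$
Node $u$ belongs to $A_{ab}$ with $(a,b)=\lceil u/K\rceil$. A point $z$ *covers* $u$ if $(z_1,z_2)\geqq(x_a,y_b)$. The node $u=(Ka,Kb)$ is a *corner* and has weight $w_u:=\lambda(A_{ab})$. All other nodes have weight zero.

The *successors* of $u$ are those of $u+e_1$ and $u+e_2$ that lie in $V$. Let $Q_u$ consist of $u$ and its successors, and let $G$ be the graph on $V$ that joins any two nodes of a common set $Q_u$. This is a grid with one diagonal in each square. Joining a new node $o$ to all boundary nodes gives a plane triangulation $G^+$.

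For $P\subseteq N$, let $s_P(u)$ be the least $j$ such that a point of $P$ of height $h_j$ covers $u$, or $m$ if there is none. This function is constant on blocks and nondecreasing in both coordinates. With $r:=s_N$, we have $r\leqslant s_P$ and
$$L(P)=\sum_{u\in V}w_u\big(h_{r(u)}-h_{s_P(u)}\big).\tag{1}$$

The nodes of weight zero make room for disjoint contour lines of $r$. For $j=1,\dots,m$, define
$$\begin{aligned}
\Omega_j&:=\{u\in V: u\geqq c-(K-j)\mathbf 1\text{ for some corner $c$ with }r(c)\geqslant j\},\\
I_j&:=\{u\in V: u-\mathbf 1\in\Omega_j\},\qquad \Gamma_j:=\Omega_j\setminus I_j .
\end{aligned}$$
The sets $I_j\subseteq\Omega_j$ are closed under taking successors. We call $\Gamma_j$ the $j$-th *contour*.

**Lemma 7 (Contours):**

1. *We have $r\geqslant j$ on $\Omega_j$, every corner with $r\geqslant j$ lies in $I_j$, and $\Omega_{j+1}\subseteq I_j$. Hence the contours are disjoint and contain no corners.*
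2. *Each diagonal $u_2-u_1=\text{const}$ contains at most one node of $\Gamma_j$. If $u\in\Gamma_j$ is not in the top row, then exactly one of $u-e_1$ and $u+e_2$ lies in $\Gamma_j$.*
3. *A path of successor steps from a node outside $I_j$ to a node in $\Omega_j$ meets $\Gamma_j$.*
4. *A successor step from $\Omega_j$ along a row or column whose index is divisible by $K$ ends in $I_j$.*

Proof:
Since $1\leqslant K-j\leqslant K-1$, the node $c-(K-j)\mathbf 1$ lies in the block of $c$, and neither of its coordinates is divisible by $K$. Statements 1 and 4 follow from this and the definitions.

If $u\in\Gamma_j$, all later nodes of its diagonal lie in $I_j$. If $u-e_1\in\Omega_j$, then $u-e_1\in\Gamma_j$, because $u\notin I_j$. Otherwise $u+e_2\notin I_j$, so $u+e_2\in\Gamma_j$. These two nodes share a diagonal, which proves 2.

For 3, let $v$ be the first node of the path in $\Omega_j$. If $v$ is the starting node, then $v\in\Gamma_j$. Otherwise its predecessor lies outside $\Omega_j$, and hence so does $v-\mathbf 1$. □

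The node in statement 2 is the *next node on the contour*. An *arc* is the part of a contour between two diagonals. A *stroke* is an arc or a horizontal or vertical segment of $V$, possibly a single node. There are $n^{\mathcal O(1)}$ strokes, and they depend only on $N$.

## 4 A Labeling Formulation

**Definition 8 (Labeling):**
A *labeling* is a function $f:V\to\{0,\dots,m\}$ with $f\geqslant r$. A node is a *sink* of $f$ if all its successors have larger labels. The *size* of $f$ is the number of sinks with label less than $m$. Its *cost* is $\sum_u w_u(h_{r(u)}-h_{f(u)})$.

Labelings need not be monotone. Only the top right node can be a sink with label $m$.

**Theorem 9 (Formulation):**

1. *The labeling $s_P$ has cost $L(P)$ and size at most $|P|$. Each of its sinks with label $j<m$ is a corner with $r=j$.*
2. *From a labeling $f$ of size at most $k$, one can compute in polynomial time a set of at most $k$ points whose loss is at most the cost of $f$.*

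Proof:
1. The cost is given by (1). Let $u$ be a sink with label $j<m$, and let $z\in P$ have height $h_j$ and cover $u$. The largest node $c$ covered by $z$ is a corner with $c\geqq u$ and $s_P(c)\leqslant j$. Thus $s_P$ is constant between $u$ and $c$, which forces $u=c$. Distinct sinks therefore yield distinct points. A higher point covering $c$ would dominate $z$, so $r(c)=j$.

2. For each sink $u$ with $f(u)<m$, select a point of height $h_{r(u)}$ that covers $u$. The resulting set $P$ satisfies $s_P\leqslant f$ at all sinks. Any other node $u$ has a successor $v$ with $f(v)\leqslant f(u)$. By downward induction, $s_P(u)\leqslant s_P(v)\leqslant f(v)\leqslant f(u)$. Now apply (1). □

The contribution of a node $u$ to size and cost depends only on the labels of the clique $Q_u$. This permits dynamic programming (DP).

Let $\mathcal B$ be a family of partial labelings, that is, of restrictions of labelings, and include the empty one. A labeling is *$\mathcal B$-decomposable* if its restrictions to the bags of some tree decomposition of $G$ all belong to $\mathcal B$. Algorithm 1 does not need to know this decomposition. In it, $\partial C$ is the set of neighbors of $C$ outside $C$, and $U(C):=\{u:Q_u\cap C\neq\emptyset\}$.

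**Algorithm 1** DP over a family of partial labelings

```
Input: family B, cardinality k. All entries of F start at infinity.
Output: a labeling of cost F(∅, V, k), recovered by backtracking.

for all β in B and components C of G − dom β, by increasing |C| do
  for all β' in B such that dom β' meets C and contains ∂C,
                            and β' = β on ∂C do
    C_1, ..., C_p := the components of G[C \ dom β']
    κ_0, φ_0 := size and cost contributed under β' by the
                nodes u in U(C) with Q_u ⊆ dom β'
    for κ = 0, ..., k do
      φ := φ_0 + min { Σ_i F(β', C_i, κ_i) : κ_0 + ... + κ_p ≤ κ }
      F(β, C, κ) := min { F(β, C, κ), φ }
```

**Theorem 10:** *Algorithm 1 runs in time polynomial in $n$ and $|\mathcal B|$. If $f$ is a $\mathcal B$-decomposable labeling of size at most $k$, it returns a labeling of size at most $k$ that costs no more than $f$.*

Proof:
The inner minimum is a knapsack recursion with capacity at most $k$, which gives the time bound. Since $\partial C\subseteq\operatorname{dom}\beta'$, each $C_i$ is a component of $G-\operatorname{dom}\beta'$, and it is smaller than $C$.

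For $u\in U(C)$, the clique $Q_u$ lies in $C\cup\partial C$. It is either contained in $\operatorname{dom}\beta'$ or meets exactly one $C_i$. Every node of $U(C)$ is therefore counted once. By induction, each finite entry $F(\beta,C,\kappa)$ is the cost contributed by $U(C)$ under an extension of $\beta$ to $C$ in which $U(C)$ contributes size at most $\kappa$.

Now fix a tree decomposition for $f$, a bag $Y$, and a component $C$ of $G-Y$. Among the bags meeting $C$, let $Y'$ be nearest to $Y$. Every node of $\partial C$ lies in $Y$ and in a bag meeting $C$, hence in $Y'$. So $\beta'=f|_{Y'}$ is admissible for $(f|_Y,C)$. By induction on $|C|$, if $U(C)$ contributes size $\kappa$ and cost $\varphi$ under $f$, then $F(f|_Y,C,\kappa)\leqslant\varphi$. The same argument applies to $(\emptyset,V)$ with any nonempty bag $Y'$. □

## 5 Approximating the Loss in Three Dimensions

Fix an optimal subset $P^*$, and let $s:=s_{P^*}$. We modify $s$ so that it has a tree decomposition whose labeled bags have short descriptions. This modification is part of the analysis only.

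Along a contour, $s$ may change many times. Raising it to a common value on an arc removes these changes, and affects only corners that already lose volume. Where $s$ exceeds the common value, we leave the contour along a path on which $s$ is constant. A ranking of the contours limits how often this can happen.

### 5.1 Raising a labeling

The *ascent* of a node is the following path. Move right if this preserves $s$. Otherwise move up if this preserves $s$. Otherwise stop, at a sink of $s$. If $s(u+e_1)>s(u)=s(u+e_2)$, then $s(u+e_1+e_2)>s(u+e_2)$. An ascent therefore consists of one horizontal segment followed by one vertical segment.

A *ranking* is a function $\rho:\{1,\dots,m\}\to\{0,\dots,R-1\}$. Let $d(j)$ be the largest $d\in\{j,\dots,m\}$ such that $\rho(i)\leqslant\rho(j)$ for all $j\leqslant i\leqslant d$. Then
$$j\leqslant i\leqslant d(j)\ \Longrightarrow\ d(i)\leqslant d(j).\tag{2}$$
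A node $v\in\Gamma_j$ is *eligible* if $s(v)\leqslant d(j)$. Its *price* is
$$\pi(v):=(h_j-h_{d(j)})\sum_{u:\ v\text{ lies on the ascent of }u}w_u .$$
All other nodes have price zero, and $\pi(X)$ denotes the total price of a set $X$.

**Lemma 11 (Total Price):** *Let $R\geqslant1$ and $B\geqslant2$ be integers with $B^R\geqslant\Delta$. Some ranking with values in $\{0,\dots,R-1\}$ satisfies $\pi(V)\leqslant RB\,L_k$.*

Proof:
Let $\ell_j$ be the total weight of the nodes $u$ with $r(u)<j\leqslant s(u)$. By (1),
$$L_k=\sum_{j=1}^m\ell_j(h_{j-1}-h_j).$$
Since $s$ is constant on blocks, the ascent of a corner $u$ uses a row and a column with indices divisible by $K$. By Lemma 7.4, it contains at most one node of $\Gamma_j$. If it contains one, then $s(u)\geqslant j$ and $u\notin I_j$, so $r(u)<j$. Hence every ranking satisfies
$$\pi(V)\leqslant\sum_{j=1}^m\ell_j(h_j-h_{d(j)}).\tag{3}$$

Put $\tau_j:=-\Delta\ln h_j$ for $j<m$. By Definition 3, $\tau_j-\tau_{j-1}\geqslant\Delta(1-h_j/h_{j-1})\geqslant1$. Choose $\theta$ uniformly from $[0,B^{R-1})$. For $1\leqslant j<m$, let $\rho(j)$ be the largest $i\in\{0,\dots,R-1\}$ such that $(\tau_{j-1},\tau_j]$ meets $\theta+B^i\mathbb Z$. Let $\rho(m):=R-1$.

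Suppose $\rho(j)=i<R-1$. Then $d(j)<m$, and $(\tau_j,\tau_{d(j)}]$ avoids $\theta+B^{i+1}\mathbb Z$. Therefore
$$h_j-h_{d(j)}=h_j\big(1-e^{-(\tau_{d(j)}-\tau_j)/\Delta}\big)\leqslant h_jB^{i+1}/\Delta .$$
The last bound also holds for $i=R-1$, because $B^R\geqslant\Delta$. For $j<m$, the probability of $\rho(j)=i$ is at most $(\tau_j-\tau_{j-1})/B^i$. Summing over $i$ gives
$$\mathbb E\,[h_j-h_{d(j)}]\leqslant RB\,h_j\ln(h_{j-1}/h_j)\leqslant RB\,(h_{j-1}-h_j).$$
The term $j=m$ of (3) vanishes, so $\mathbb E[\pi(V)]\leqslant RB\,L_k$. □

The next two lemmas hold for every ranking. For a set $X$ of eligible nodes, define
$$f_X(u):=\max\big(\{s(u)\}\cup\{d(j):\text{the ascent of $u$ meets }X\cap\Gamma_j\}\big).$$
A *quiet segment* is a horizontal or vertical piece of an ascent in which no node, except possibly the last, is eligible.

**Lemma 12 (Raised Labelings):** *The labeling $f_X$ has size at most $k$ and cost at most $L_k+\pi(X)$. It is constant on every quiet segment, and it equals $d(j)$ on $X\cap\Gamma_j$.*

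Proof:
If $u'$ follows $u$ on an ascent, then $f_X(u')\leqslant f_X(u)$, with equality unless $u\in X$. This proves the claim on quiet segments. It also shows that every sink of $f_X$ is a sink of $s$. As $f_X\geqslant s$, the size is at most $k$.

Suppose $f_X(u)=d(j)>s(u)$ because of a node $v\in X\cap\Gamma_j$. Then $s(u)=s(v)\geqslant j$. The cost of $u$ grows by at most $w_u(h_j-h_{d(j)})$, which is its share of $\pi(v)$.

Finally, let $u\in X\cap\Gamma_j$. By Lemma 7.1, its ascent meets only contours $\Gamma_i$ with $j\leqslant i\leqslant s(u)\leqslant d(j)$. By (2), $f_X(u)=d(j)$. □

### 5.2 A spanning tree with simple root paths

Give each $u\in V$ a parent in $G^+$ by the first applicable rule:

1. If $u$ is in the top row, take $o$.
2. If $u$ is eligible, take the next node on its contour.
3. If $u$ is not a sink of $s$, take the next node on its ascent.
4. Otherwise take $u+e_2$.

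**Lemma 13 (Spanning Tree):** *These rules define a spanning tree $T$ of $G^+$ with root $o$. Apart from $o$, each root path is a union of at most $3R+4$ subpaths, each of which is a quiet segment or an arc of eligible nodes.*

Proof:
Consider a node $u$ whose ascent avoids the top row. By Theorem 9.1, the ascent ends at a corner with $r=s(u)$. By Lemma 7, we conclude:

$(*)$ The ascent meets $\Gamma_i$ for every $1\leqslant i\leqslant s(u)$ with $u\notin I_i$.

Moreover, every ascent meets contours in increasing order of their indices.

Now follow the parents from an arbitrary node. The walk runs along an ascent until it reaches the top row, an eligible node, or a sink $c$ below the top row. In the last case it moves to $u=c+e_2$, where $\sigma:=s(u)>s(c)\geqslant r(c)$. Since $u-\mathbf 1\leqq c$, we have $u\notin I_\sigma$. By $(*)$, the ascent of $u$ meets the top row or $\Gamma_\sigma$. Its nodes on $\Gamma_\sigma$ are eligible, because $d(\sigma)\geqslant\sigma$. So at most four quiet segments lead to the top row or to an eligible node.

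From an eligible node of $\Gamma_j$, the walk follows an arc of eligible nodes. Unless this arc ends in the top row, the walk then enters a node $u\in\Gamma_j$ with $\sigma:=s(u)>d(j)$. Let $j^*$ be the first index of maximum rank in $\{j,\dots,\sigma\}$. This set contains $d(j)+1$, so $\rho(j^*)>\rho(j)$. Furthermore,
$$d(j^*)\geqslant\sigma,\qquad d(i)<j^*\leqslant\sigma\quad\text{for }j\leqslant i<j^*.$$
We have $u\notin I_{j^*}$. By $(*)$, the walk follows the ascent of $u$ until it reaches the top row or an eligible node of $\Gamma_{j^*}$, and it meets no eligible node earlier.

Each such round uses one arc and at most two quiet segments. It ends in the top row or increases the rank, so there are at most $R$ rounds. In particular, every walk reaches $o$. □

### 5.3 The algorithms

**Theorem 14:** *For $q=3$ and every integer $R\geqslant1$, a set of $k$ points with loss at most $(1+R\lceil\Delta^{1/R}\rceil)L_k$ can be found in $n^{\mathcal O(R)}$ time.*

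Proof:
Take the ranking of Lemma 11 with $B=\lceil\Delta^{1/R}\rceil$, and let $X$ consist of all eligible nodes. By Lemma 12, $f_X$ has size at most $k$ and cost at most $(1+RB)L_k$.

Apply Lemma 6 to $T$ and delete $o$ from all bags. By Lemmas 12 and 13, each bag is a union of at most $c_0(3R+4)$ strokes, on each of which $f_X$ is constant. Let $\mathcal B$ contain all partial labelings of this form. Then $|\mathcal B|=n^{\mathcal O(R)}$, and Theorems 10 and 9 apply. □

**Observation 15:**
The ranking $\rho(j)=j-1$ gives $d(j)=j$ and $\pi=0$. The same proof thus solves the three-dimensional HSSP exactly in $n^{\mathcal O(m)}$ time if one objective takes $m$ distinct values. The case $m=1$ is the two-dimensional problem.

To reach the factor $1+\varepsilon$, we pay for only a small fraction of the eligible nodes.

**Theorem 16 (Approximation Scheme):** *For $q=3$ and $0<\varepsilon\leqslant1$, a set of $k$ points with loss at most $(1+\varepsilon)L_k$ can be found in $n^{\mathcal O(\log^2n\,\log^2\Delta/\varepsilon)}$ time.*

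Proof:
Take the ranking of Lemma 11 with $B=2$ and $R=\lceil\log\Delta\rceil$, so that $\pi(V)\leqslant2RL_k$. Put
$$J:=\lfloor\log|V|\rfloor+1,\qquad t:=\lceil2c_0JR/\varepsilon\rceil^2 .$$

*One separator.* Let $C\subseteq V$ be connected, and count prices only inside $C$. Process $V$ from the leaves of $T$ upwards. The *load* of a node is its price plus the loads of its unmarked children. Mark the node if its load exceeds $\pi(C)/t$. The loads of marked nodes come from disjoint sets, so fewer than $t$ nodes are marked.

Detach the marked nodes from their parents. This gives a spanning forest of $G^+$ with at most $t$ trees. Each of its root paths, without its root, has price at most $\pi(C)/t$ inside $C$.

By Lemma 6, there is a union $Y_C$ of at most $c_0\sqrt t$ such paths for which each component of $G[C\setminus Y_C]$ has at most $|C|/2$ nodes. Let $X_C$ be the set of unmarked eligible nodes in $Y_C\cap C$. Then
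$$\pi(X_C)\leqslant c_0\,\pi(C)/\sqrt t .$$

*Recursion.* Start with $C=V$, and repeat the construction, with fresh marks, on the components of $G[C\setminus Y_C]$. There are at most $J$ levels, and the sets on one level are disjoint. The union $X$ of all sets $X_C$ therefore satisfies
$$\pi(X)\leqslant Jc_0\,\pi(V)/\sqrt t\leqslant\varepsilon L_k .$$
By Lemma 12, $f_X$ has size at most $k$ and cost at most $(1+\varepsilon)L_k$.

*Bags.* Give each set $C$ in the recursion tree the bag $\bigcup_{C'}(Y_{C'}\cap C')$, where $C'$ ranges over $C$ and its ancestors. A node removed at $C$ lies in exactly the bags of the subtree rooted at $C$. Adjacent nodes stay in the same component until one of them is removed, so they share a bag. We thus have a tree decomposition of $G$.

The root paths of each forest are initial parts of root paths of $T$. Treat their roots as separate strokes. By Lemmas 12 and 13, $Y_C\cap C$ is then a union of at most $c_0\sqrt t\,(3R+5)$ sets of the form $\text{stroke}\cap C$, and $f_X$ is constant on each.

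Consequently, the restriction of $f_X$ to the bag of $C$ is described by one node $u\in C$ and at most $J$ lists of that many labeled strokes. To decode a description, start with $C_1=V$. In step $i$, label the nodes of $C_i$ that lie on the strokes of the $i$-th list. If a further list follows, let $C_{i+1}$ be the component of the unlabeled part of $C_i$ that contains $u$.

Let $\mathcal B$ contain all partial labelings with such a description. It can be enumerated from $N$ and $\varepsilon$ alone, and
$$|\mathcal B|=n^{\mathcal O(JR\sqrt t)}=n^{\mathcal O(J^2R^2/\varepsilon)}.$$
Theorems 10 and 9 complete the proof. □

We now combine Theorem 16 with the rounding and shifting technique of [5]. This removes both $\Delta$ and $n$ from the exponent.

**Theorem 17 (Arbitrary Inputs):** *For $q=3$, $0<\varepsilon\leqslant1$ and $0<\eta\leqslant1/2$, a set $P$ of $k$ points with*
$$L(P)\leqslant(1+\varepsilon)L_k+\eta\,S(N)$$
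*can be found in $2^{\mathcal O(\log^5(1/\eta)/\varepsilon)}\,n^{\mathcal O(1)}$ time.*

Proof:
Let $b:=\lceil\log(24/\eta)\rceil$ and $\gamma:=2^{-b}$. Round every coordinate down to $b+1$ significant bits. Each subset keeps at least a fraction $(1-\gamma)^3$ of its hypervolume.

For $\theta\in\{0,\dots,2^b-1\}$, delete the rounded points that have a coordinate $x$ with $\lfloor(\log x)/b\rfloor\equiv\theta\pmod{2^b}$. Each point is deleted for at most three values of $\theta$. Hence, for some $\theta$, the surviving rounded points $O$ of $P^*$ satisfy $S(O)\geqslant(1-6\gamma)S(P^*)$. We try all values of $\theta$ and keep the best result.

The permitted coordinate values form intervals $[\alpha,\alpha')$, where the preceding interval ends at $\gamma\alpha$. Divide the surviving points into groups $N_g$ according to their three intervals $[\alpha_i,\alpha_i')$. A group has at most $(b4^b)^3$ distinct points and resolution at most $2^{b+1}$.

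The boxes $\prod_i(\gamma\alpha_i,\alpha'_i]$ of different groups are disjoint. For $P_g\subseteq N_g$, the cross-sections of $D(P_g)$ orthogonal to axis $i$ are identical up to the value $\alpha_i$. So at most $3\gamma S(P_g)$ of its volume lies outside the box of its group, and
$$(1-3\gamma)\sum_gS(P_g)\leqslant S\Big(\bigcup_gP_g\Big)\leqslant\sum_gS(P_g).\tag{4}$$
In particular, $\sum_gS(N_g)\leqslant(1+6\gamma)S(N)\leqslant2S(N)$.

Apply Theorem 16 to the nondominated points of each group, for every cardinality. Each call takes $2^{\mathcal O(b^5/\varepsilon)}$ time. By a knapsack recursion, choose from each group one computed set $P_g$, or the empty set, so that the total cardinality is at most $k$ and $\sum_gS(P_g)$ is maximal. Comparing with the cardinalities $|O\cap N_g|$ gives
$$\sum_gS(P_g)\geqslant(1+\varepsilon)\sum_gS(O\cap N_g)-\varepsilon\sum_gS(N_g).$$
Together with (4), this yields
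$$S\Big(\bigcup_gP_g\Big)\geqslant(1+\varepsilon)S(P^*)-\varepsilon S(N)-24\gamma S(N).$$
Replacing the rounded points by their originals proves the claim. □

## 6 Hardness of Approximation

### 6.1 Three dimensions with unrestricted resolution

As in [5], we embed a planar graph into the triangular lattice. We then stretch the axes exponentially, so that one uncovered edge outweighs all other losses.

For $p\in\mathbb Z^3$, let $|p|:=p_1+p_2+p_3$. The triangular lattice has nodes $\Lambda:=\{p:|p|=0\}$ and edges $\{p,\,p+e_a-e_b\}$. Such an edge *uses* index $a$ at $p$ and index $b$ at its other end. Below, $c$ denotes the third index. A subgraph is *proper* if no index is used twice at the same node.

**Lemma 18:** *Vertex cover is NP-hard on proper subgraphs of the triangular lattice with polynomially bounded coordinates.*

Proof:
Vertex cover is NP-hard on planar graphs of maximum degree three [12]. A subdivision of such a graph can be embedded in a square grid of polynomial size in polynomial time [17]. The square grid arises from the hexagonal grid by contracting one parallel class of edges. Since degrees are at most three, undoing the contraction embeds a subdivision in the hexagonal grid. That grid is the subgraph of $\Lambda$ induced by $p_1+2p_2\not\equiv1\pmod 3$, and it is proper.

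Stretch the drawing by three, subdividing its edges. If an original edge is now a path of even length, take the middle edge $\{p,\,p+e_a-e_b\}$ of one of its stretched edges and reroute it through $p+e_c-e_b$. The indices used at the three nodes of the detour are $\{b,c\}$, $\{a,b\}$ and $\{a,c\}$, so the graph stays proper. The new nodes are centers of stretched lattice triangles. They are distinct, since each triangle has only one side in the hexagonal grid.

Every original edge has now been subdivided an even number of times. Each pair of subdivisions raises the vertex cover number by exactly one. □

**Theorem 19:** *For $q=3$ and all constants $\kappa\geqslant1$ and $0<\delta<1$, it is NP-hard to approximate $L_k$ within a factor $2^{n^\kappa}$, and within a factor $2^{(\log\Delta)^{1-\delta}}$.*

Proof:
Stretch a graph from Lemma 18 by five, subdividing its edges, and call the result $H$. It is NP-hard to decide whether $H$ has a vertex cover of a given size $k_0$. Call the nodes of $H$ in $5\Lambda$ *main* and the others *inner*. Let $Z\subseteq\mathbb Z^3$ consist of:

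- the nodes of $H$;
- the *stubs* $p+e_a-e_{a+1}$, for each main node $p$ and each index $a$ not used at $p$, with indices taken modulo three;
- the *guards* $5\lfloor p/5\rfloor+\mathbf 1$ of the inner nodes $p$.

Let $n:=|Z|$, and let $k$ be $k_0$ plus the number of stubs and guards. Say that $p$ *serves* $u$ if $p\leqq u$, and call $u\in\mathbb Z^3$ a *target* if $|u|=1$. The elements of $\Lambda$ serving a target $u$ are the three vectors $u-e_i$.

Every node and stub has a coordinate divisible by five. A guard $g$ has $|g|=-2$, so no vector $u\geqq g$ with $|u|\leqslant1$ has such a coordinate. In particular, the elements of $Z$ are pairwise incomparable. We need four facts.

(a) *In $Z$, only the guard $g$ serves the target $g+\mathbf 1$.* The vectors $g+\mathbf 1-e_i$ have no coordinate divisible by five. Any other guard exceeds $g$ by at least five in some coordinate.

(b) *In $Z$, only the stub $p+e_a-e_b$ serves the target $p+2e_a-e_b$.* Coordinate $c$ of the target is divisible by five, which excludes guards. The vector $p+2e_a-2e_b$ lies on a stretched lattice edge absent from $H$, and is not a stub. The vector $p+2e_a-e_b-e_c$ has no coordinate divisible by five.

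(c) *For an edge $\{p,p'\}$ of $H$ with $p'=p+e_a-e_b$, only $p$ and $p'$ serve the target $p+e_a=p'+e_b$.* Guards are excluded as in (b). The remaining vector $p+e_a-e_c$ has a coordinate divisible by five only if $p$ or $p'$ is main. By symmetry, assume that $p$ is main. The vector is then not a node of $H$, because $H$ is proper. It is not a stub, because $a$ is used at $p$.

(d) *For a node $p$ of $H$, every target $p+e_i$ is of the form in (c) or is served by a stub or a guard.* For main nodes this is the definition of the stubs. At an inner node, the only unused index is the one whose coordinate is divisible by five, and that target is served by the guard of $p$.

Choose $E$ with $Z\subseteq(-E,E)^3$, and an integer $M\geqslant2$. Map each $p\in Z$ to the point $(M^{2E+1}-M^{E+p_i})_{i=1,2,3}$. The images form a nondominated set $N$. For $u\in\{-E,\dots,E\}^3$, the cell
$$\prod_{i=1}^3\big(M^{2E+1}-M^{E+u_i+1},\ M^{2E+1}-M^{E+u_i}\big]$$
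has volume $\nu M^{|u|}$, where $\nu:=(M-1)^3M^{3E}$. Up to a null set, the region dominated by the image of $p$ is the union of the cells that $p$ serves.

Suppose $H$ has a vertex cover of size $k_0$. Select it together with all stubs and guards. A lost cell $u$ is served by a discarded node $p$. By (d), all three targets $p+e_i$ are still served, so $u=p$. Hence $L_k\leqslant n\nu$.

If there is no such vertex cover, every set of $k$ points omits a guard, a stub, or both ends of an edge. By (a)–(c), $L_k\geqslant M\nu$.

Finally, $\Delta\leqslant M^{2E+1}$, and $E$ is polynomially bounded. If $\log M$ is a sufficiently large polynomial in the size of the instance, the gap $M/n$ exceeds both stated factors. □

### 6.2 Four dimensions with small coordinates

A *board* has rows and columns, each grouped into consecutive *bands*. A row band and a column band intersect in a *box*, as in Sudoku. Rows, columns and boxes are called *units*. For a set $Z$ of positions, a *transversal* is a subset of $Z$ that meets every unit met by $Z$.

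**Lemma 20:** *It is NP-hard to decide whether $Z$ has a transversal of a given size.*

Proof:
We reduce from satisfiability with at most two occurrences of each literal [18]. Give every variable and every clause its own row band and column band, and thus a diagonal box. In the box of a variable, place one position for each of its two literals. In the box of a clause, place a position $c_\omega$ for each occurrence $\omega$ in it. All these positions get distinct rows and columns.

For the first occurrence $\omega$ of a literal $l$, add the position $a_\omega$ in the row of $l$ and the column of $c_\omega$. For its second occurrence, use the column of $l$ and the row of $c_\omega$. Call the diagonal boxes and the rows and columns of the positions $a_\omega$ *active*. Their contents are
$$\{l,\bar l\},\qquad\{l,a_\omega\},\qquad\{a_\omega,c_\omega\},\qquad\{c_\omega:\omega\text{ in a given clause}\}.$$

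Let $k_1$ be the number of variables plus the number of occurrences. A set of $k_1$ positions meeting all active units contains exactly one element of each pair $\{l,\bar l\}$ and $\{a_\omega,c_\omega\}$. It can contain $c_\omega$ only together with the literal of $\omega$, so its literals satisfy the formula. Conversely, a satisfying assignment gives such a set: take the true literals, the $c_\omega$ of their occurrences, and the $a_\omega$ of all other occurrences.

For each inactive nonempty unit, add one more position in that unit. For a row, put it in a new column that forms a new band, and treat columns symmetrically. For a box, put it in a new row and a new column of that box. Each added position is alone in a row or column, so every transversal contains it. The added positions meet no active unit and all other nonempty units. Increasing $k_1$ by their number completes the reduction. □

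**Theorem 21:** *For all fixed integers $q\geqslant4$ and $\kappa\geqslant1$, there is a constant $\kappa'$ such that it is NP-hard to find $k$ points $P$ with*
$$L(P)\leqslant n^\kappa L_k+n^{-\kappa'}S(N),$$
*even if all coordinates are integers of size at most $n^{\kappa'}$.*

Proof:
Appending coordinates equal to one reduces the claim to $q=4$. Take an instance $(Z,k_0)$ of Lemma 20 without empty rows or columns.

Insert an empty row at both ends of each row band. Then add a new first and a new last band, each consisting of one empty row. Call all new rows *marginal*, and call the first and last row of the board *extreme*. Do the same for the columns. Place a *guard* wherever an extreme row meets a marginal column or a marginal row meets an extreme column.

Let $n$ be the total number of positions, and let $k$ be $k_0$ plus the number of guards. The board has at most $n$ rows and $n$ columns.

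Let $a(i)$ be $2$ for the first row of the board, $1$ for the first row of any other band, and $0$ otherwise. Define $a'(i)$ in the same way for last rows, and define $b(j)$ and $b'(j)$ likewise for columns. With $M:=4n^{\kappa+4}$, map the position $(i,j)$ to
$$\Big(\sum_{i'\leqslant i}M^{a(i')},\ \sum_{i'\geqslant i}M^{a'(i')},\ \sum_{j'\leqslant j}M^{b(j')},\ \sum_{j'\geqslant j}M^{b'(j')}\Big).$$
The images form a nondominated set $N$ with coordinates at most $2M^2$.

The coordinates partition $D(N)$ into cells, as in a product of two copies of the planar partition in [14]. Each cell corresponds to a rectangle $[i_1,i_2]\times[j_1,j_2]$ of the board and is dominated by exactly the positions in that rectangle. Its volume is
$$M^{a(i_1)+a'(i_2)+b(j_1)+b'(j_2)} .$$
Call a rectangle *heavy* if it contains a position and this exponent is at least four. We claim that a set of positions meets all heavy rectangles if and only if it contains all guards and a transversal of $Z$.

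Every unit met by $Z$ is a heavy rectangle without guards. A guard in a corner of the board is a heavy rectangle by itself. Any other guard in the first column is the only position in the rectangle formed by its row without the last column, whose exponent is at least $1+2+1$. The remaining guards are symmetric. This proves necessity.

For sufficiency, consider a heavy rectangle without guards. If it spans all rows or all columns, it contains a column or row met by $Z$. Otherwise the row terms and the column terms each sum to at most three, and hence each to at least one. The rectangle then meets a marginal row and a marginal column. Having no guard, it meets no extreme row or column, so all four terms equal one. It is therefore a union of boxes, one of which is met by $Z$.

If a transversal of size $k_0$ exists, then $L_k\leqslant n^4M^3$. Otherwise $L_k\geqslant M^4$. Choose $\kappa'$ such that $n^{\kappa'}\geqslant64M^4$ for all $n\geqslant2$. Since $S(N)\leqslant16M^8$, a set $P$ as in the theorem has loss at most $M^4/2$ in the first case. This distinguishes the two cases. □

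## 7 Conclusion

The lost hypervolume can be minimized exactly in two dimensions. In three dimensions it has a quasi-polynomial approximation scheme when one objective has polylogarithmically many significant bits, and it is inapproximable at unrestricted precision. From four dimensions on, polynomial factors are NP-hard even for polynomially bounded integers.

The linear program of [14] cannot certify such guarantees in three dimensions. Take the three permutations of $(M+1,M+1,M)$, add their images under scaling the axes by $(2,\tfrac12,\tfrac12)$, and let $k=3$. Selecting each point to the extent $\tfrac12$ fully covers everything dominated by at least two points, so the relaxation loses $\mathcal O(M)$. An integral selection keeps at most one point of one of the two triples and loses $\Omega(M^2)$.

It remains open whether the three-dimensional loss has a polynomial-time approximation scheme when $\Delta$ is polynomial in $n$. Theorem 16 shows that an NP-hardness proof for any constant factor greater than one in this setting would give quasi-polynomial algorithms for all of NP.
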